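# The Minimax Complexity of Distributed Stochastic Optimization under Per-node Transmission Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast $m$ nodes can minimize a common objective from stochastic gradients when node $i$ may transmit only $R_i$ times. Client sampling, time-varying gossip and event-triggered communication are all meant to save transmissions. The known lower bounds, however, count synchronous rounds or elapsed time on a given network, and their standard hard instances need very few transmissions if a node speaks only when it has news. We determine the optimal running time up to absolute constants, over all randomized protocols with data-dependent schedules. If one machine needs $n$ sequential steps and $N$ samples, the optimal time is
$$\Theta\Big(n+\frac{N}{1+\sum_i\min\{1,R_i/n\}}\Big).$$
This holds in high dimension for smooth convex, Lipschitz convex and smooth non-convex objectives. It is attained by a minibatch method whose active nodes rotate on a fixed schedule. The lower bound uses a new hard instance on which each step of progress requires a full batch of fresh gradients to reach one node. The same instance removes the $\log^2 m$ gap in the minimax rate for intermittent communication of Woodworth, Bullins, Shamir and Srebro.

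## I. Introduction

*Distributed stochastic optimization* lets many nodes train one model from their own samples [1], [2]. Its main promise is *linear speedup*: $m$ nodes should finish $m$ times sooner than one. The price is communication, and on battery-powered or metered devices each node pays it whenever it transmits.

Many methods try to lower this price. Nodes may synchronize rarely [3], [4], take turns [1], gossip over changing topologies [5], or stay silent until a local test fires [6], [7]. It is not known how much such methods can save. The minimax rate is understood, up to a logarithmic factor, when all nodes communicate together at fixed times [8]. That result does not bound the number of transmissions per node, because nodes that take turns can hold many more rounds than any one of them attends. Data-dependent schedules add a further difficulty, since silence then carries information.

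In this work we settle the question of *the best speedup that any protocol can obtain from given per-node transmission budgets*. Taking turns can be polynomially better than synchronous rounds. In the worst case, no further mechanism gains more than a constant factor.

### A. Related Works

**Communication-efficient methods.** Local SGD has been analyzed with fixed [3] and growing [4] synchronization intervals, and gossip SGD with changing topologies [5]. Recent work reduces the number of rounds further [13], [14]. Activating only some of the nodes is standard in federated learning [1], and [15] moves a small active set through a decentralized network. Event-triggered methods [6], [7] count transmissions as we do. Our algorithm is a simple member of this family. *Our contribution is the proof that no protocol improves on it.*

**Lower bounds.** The closest result is by Woodworth et al. [8]. For smooth convex objectives and $R$ equally spaced rounds, they show that the better of minibatch and single-machine accelerated SGD is optimal up to a factor $\log^2 m$. The graph oracle model [9] allows any fixed dependency graph, and its bounds use the depth and size of that graph. Tyurin and Richtárik [11], [12] show that minibatch collection is optimal, or nearly so, for given computation and link speeds. Other bounds concern one algorithm [10] or count bits in estimation problems [22]. *To our knowledge, ours is the first tight bound on transmissions in this setting that covers data-dependent schedules.*

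**Hard instances.** Our convex objective starts from Nemirovski's maximum of pieces with decreasing offsets [18]. It uses local smoothing as in [19] and, in the spirit of [20], an extra piece that dominates far from the origin. Our non-convex objective uses the chain function and soft projection of Carmon et al. [17]. The stochastic bounds in [8], [11], [12] follow Arjevani et al. [16] in revealing the next direction of a chain with small probability. *Our oracle instead spreads each direction thinly over many responses, and our objective makes a weak estimate of it useless.* We handle data-dependent schedules by a union bound over short transcripts, an idea from adaptive data analysis [21].

### B. Summary of Contributions

We characterize distributed stochastic optimization under transmission budgets through the following results:

1) We find the optimal running time up to absolute constants, for arbitrary per-node budgets and three standard function classes.

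2) We give the minimax rate for intermittent communication with no logarithmic gap, even when the rounds are timed adaptively.

3) We construct instances on which the progress of every protocol is bounded by a combinatorial statistic of its realized schedule.

4) We show that a deterministic rotation of the active nodes attains the optimum.

**Roadmap.** Section II sets up the problem and Section III states the main results. Section IV develops the lower bound, Section V gives the matching protocol, and Section VI concludes. **The appendix contains the proofs.**

## II. Background and Problem Formulation

### A. Distributed Learning Problem

There are $m$ nodes and one objective $F:\mathbb R^d\to\mathbb R$. Each node has access to an oracle $g$ with
$$\mathbb E\,g(x;\xi)=\nabla F(x),\qquad \mathbb E\|g(x;\xi)-\nabla F(x)\|^2\le\sigma^2\quad\text{for all }x, \tag{1}$$
where $\sigma>0$. Each call uses a fresh independent seed $\xi$, which is not revealed. This is the oracle model of [8]. An *instance* is a pair $(F,g)$. We consider three classes and, for a target error $\epsilon$, attach two numbers $n$ and $N$ to each.

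| Class | Assumptions on $F$ | Error of $\hat x$ | $n$ | $N$ |
|---|---|---|---|---|
| (C1) | convex, $L$-smooth, a minimizer of norm $\le D$ | $F(\hat x)-\min F$ | $\sqrt{LD^2/\epsilon}$ | $\sigma^2D^2/\epsilon^2$ |
| (C2) | convex, $G$-Lipschitz, a minimizer of norm $\le D$ | $F(\hat x)-\min F$ | $G^2D^2/\epsilon^2$ | $\sigma^2D^2/\epsilon^2$ |
| (C3) | $L$-smooth, $F(0)-\inf F\le\Delta$ | $\lVert\nabla F(\hat x)\rVert$ | $L\Delta/\epsilon^2$ | $L\Delta\sigma^2/\epsilon^4$ |

In (C2), $\nabla F$ denotes a subgradient. All maps are measurable, and $O,\Omega,\Theta$ hide only absolute constants.

We use three known guarantees for sequential methods that run $K$ iterations, each averaging $B$ oracle calls at one point.

- For (C1), accelerated SGD has expected error $O(LD^2/K^2+\sigma D/\sqrt{BK})$ [23].
- For (C2), projected SGD has expected error $O(GD/\sqrt K+\sigma D/\sqrt{BK})$ [24].
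- For (C3), SGD has $\mathbb E\|\nabla F(\hat x)\|^2=O(L\Delta/K+\sigma\sqrt{L\Delta/(BK)})$ [25].

Hence there is an absolute constant $C_0\ge1$ such that this *base method* has expected error at most $\epsilon$ whenever
$$K\ge C_0n\quad\text{and}\quad BK\ge C_0N. \tag{2}$$

### B. Distributed Learning Protocols

Time consists of $T$ slots. In slot $t$, node $i$ makes the *query* $v=(i,t)$: it chooses a point $x_v$ and receives $g_v=g(x_v;\xi_v)$. A set $A_t$ of nodes then broadcasts. Messages have unlimited size, so we may assume that these nodes reveal all their responses so far. We call $A=(A_1,\dots,A_T)$ the *schedule*.

Write $(i',t')\prec(i,t)$ if $t'<t$ and either $i'=i$ or $i'\in A_s$ for some $t'\le s<t$. The predecessors of a query are thus the queries whose responses are available to it. The relation $\prec$ is transitive. We add an element $\star$ that succeeds every query, and write $x_\star=\hat x$ for the output.

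A protocol consists of a rule for choosing the schedule and maps $\phi_v$ with
$$x_v=\phi_v\big(A,\omega,(g_{v'})_{v'\prec v}\big), \tag{3}$$
where $\omega$ is shared randomness. The set $A_t$ may depend on $\omega$ and on the responses of *all* nodes up to slot $t$. A query in slot $t$ may use $A_1,\dots,A_{t-1}$, so every node learns who stayed silent.

This model contains gossip with arbitrary mixing matrices, parameter servers, relaying, client sampling and event triggering. Listening is free, and so is a final pooling of all responses. Our algorithm does not use the final pooling.

### C. Cost Models

Let
$$S_i:=|\{t:i\in A_t\}|,\qquad S_\circ:=|\{t:A_t\neq\emptyset\}|$$
be the number of transmissions of node $i$ and the number of rounds. A protocol respects the *per-node budgets* $R_1,\dots,R_m\in\{0,1,2,\dots\}\cup\{\infty\}$ if $\mathbb E S_i\le R_i$ for every $i$ on every instance of the class. It respects the *round budget* $R$ if $\mathbb ES_\circ\le R$ on every instance.

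### D. Design Objective

An error $\epsilon$ is *attainable in $T$ slots* if, in every dimension, some protocol respects the budget and has expected error at most $\epsilon$ on every instance of the class. We seek $T^*$, the least such $T$ under per-node budgets.

### E. Motivating Example

Take (C1) with $L=D=\sigma=1$ and $m=T$, and allow one transmission per node. Unlimited communication would give error of order $T^{-1}$. One synchronous round gives only $T^{-1/2}$, as does a single machine [8]. Now split the nodes into $T^{2/5}$ groups of size $T^{3/5}$, and let the groups take turns computing one minibatch each for accelerated SGD. The error becomes $O(T^{-4/5})$.

This schedule leaves almost all nodes idle at any moment, so one may expect a better one to exist. The standard hard instances support that expectation. On them, all nodes can query the same point, and the node that happens to see the next direction can announce it. This gives full speedup with about one transmission per direction. We show that $T^{-4/5}$ is nevertheless optimal.

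## III. Complexity Analysis

The budgets enter the answer only through
$$\Lambda:=1+\sum_{i=1}^m\min\Big\{1,\frac{R_i}{n}\Big\},$$
which acts as an effective number of nodes.

**Theorem III.1.** There is an absolute constant $n_0$ such that, in each of (C1)–(C3), for all $m$, all per-node budgets and all $\epsilon$ with $n\ge n_0$,
$$T^*=\Theta\Big(n+\frac N\Lambda\Big).$$

Under a round budget, the speedup disappears altogether below order $n$ rounds.

**Theorem III.2.** There is an absolute constant $c>0$ such that the following holds in each of (C1)–(C3), for every $m$. If $n\ge n_0$ and $\epsilon$ is attainable in $T$ slots under a round budget $R\le cn$, then $T\ge c(n+N)$.

For smooth convex objectives, these theorems give the following rates.

**Corollary III.3.** In (C1), for integers $1\le R\le T$, the infimum of the errors attainable in $T$ slots is
$$\Theta\left(\min\left\{LD^2,\ \frac{LD^2}{T^2}+\frac{\sigma D}{\sqrt{mT}}+\min\Big\{\frac{\sigma D}{\sqrt T},\ \Gamma\Big\}\right\}\right),$$
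where
$$\Gamma=\Big(\frac{L\sigma^4D^6}{m^2R^2T^2}\Big)^{1/5}\ \text{ under per-node budgets }R_i\equiv R,\qquad \Gamma=\frac{LD^2}{R^2}\ \text{ under round budget }R.$$

**Remark 1:** For large $m$ and equal budgets, linear speedup requires $\Omega(n)$ transmissions per node. With all problem parameters equal to one, this is $\Omega((mT)^{1/4})$ in (C1) and $\Omega((mT)^{1/2})$ in (C3). Synchronous minibatching uses the same number. Below this threshold, the optimal speedup falls in proportion to the budget.

**Remark 2:** The lower bound of [8] has $LD^2/(R^2\log^2m)$ in place of $LD^2/R^2$. The upper bound for a round budget uses equally spaced rounds, so Corollary III.3 closes the gap in their model.

**Remark 3:** The lower bounds place no span or norm restriction on the queries, and they use a dimension polynomial in $m$, $T$ and $n$. They rely on the generality of (1). We make no claim for fixed dimension, or for oracles whose individual sample losses are smooth.

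## IV. Lower-bound Framework

We first measure how much progress a schedule can support, and then build instances on which no protocol exceeds that amount.

### A. Rank under a Time-varying Schedule

Fix an integer $b\ge1$ and a schedule. Define the *rank* $r(v)$ of each query, and of $\star$, recursively. If $v$ has fewer than $b$ predecessors, set $r(v)=1$. Otherwise set
$$r(v)=1+\big(\text{the $b$-th largest of the values } r(v'),\ v'\prec v\big).$$
The rank counts successive batches of $b$ responses that can have reached $v$. For $b=1$ it is the depth used in [9]. A large rank is costly.

**Lemma IV.1.** If $r(\star)\ge J+2$ for an integer $J\ge1$, then
$$T\ge J,\qquad T\ge\frac{Jb}{1+\sum_i\min\{1,S_i/J\}},\qquad T\ge(J-S_\circ)\,b.$$

### B. A Single-node Sub-problem

The property we need from an instance involves no communication.

**Definition IV.2.** A *$(k,b,\eta)$-chain* consists of independent random secrets $\theta_1,\dots,\theta_k$, an objective $F$ and a level map $\ell:\mathbb R^d\to\{1,\dots,k\}$ determined by the secrets, and oracles $O_1,\dots,O_k$, where $O_j$ is determined by $\theta_1,\dots,\theta_j$. We require:

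(a) The oracle $g(x;\xi):=O_{\ell(x)}(x;\xi)$ is unbiased for $\nabla F(x)$.

(b) For each $j<k$, a randomized procedure that is given $\theta_1,\dots,\theta_{j-1}$ and makes fewer than $b$ adaptive calls to $O_j$ outputs a point of level greater than $j$ with probability at most $\eta$.

**Theorem IV.3.** Run any protocol on the oracle $g$ of a $(k,b,\eta)$-chain. With probability at least $1-(mT+1)(2k)^{mT}\eta$,
$$\ell(x_v)\le r(v)\quad\text{for every query $v$ and for }v=\star,$$
where the ranks are those of the realized schedule.

### C. Constructions for Convex and Non-convex Objectives

Theorem IV.3 is useful only if $\eta$ can be made exponentially small without decreasing $b$. An oracle that occasionally reveals a secret outright cannot achieve this.

We instead take each secret to contain a unit vector $u\in\mathbb R^w$, with $w$ large, and mask it with isotropic Gaussian noise. Finding a vector with constant correlation with $u$ then takes a number of samples proportional to the variance, except with probability $e^{-\Omega(w)}$. In the convex case we use pieces resembling $\frac12\|y\|-\langle u,y\rangle$. Such a piece is negative only when the correlation exceeds $1/2$, so rescaling a weak estimate does not help.

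Let $c_0:=1/(4\cdot10^7)$. Both lemmas below hold for every integer $k\ge3$, every $\sigma_0>0$ and every $\eta\in(0,1)$, in dimension polynomial in $k$ and $\log(1/\eta)$.

**Lemma IV.4.** There is a $(k,\lceil c_0\sigma_0^2\rceil,\eta)$-chain with oracle variance at most $\sigma_0^2$ for which $F$ is convex, $9$-smooth and $2$-Lipschitz, has a minimizer of norm at most $12k^{3/2}$, and satisfies $F(x)-\min F\ge k$ whenever $\ell(x)<k$.

**Lemma IV.5.** There is a $(k,\lceil c_0\sigma_0^2\rceil,\eta)$-chain with oracle variance at most $\sigma_0^2$ for which $F$ is $3000$-smooth, $F(0)-\inf F\le12k$, and $\|\nabla F(x)\|\ge2/5$ whenever $\ell(x)<k$.

## V. An Optimal Protocol under Per-node Budgets

### A. Algorithm Design

The protocol spreads the available transmissions evenly over the iterations of the base method.

**Algorithm 1: Minibatching with Rotating Cohorts**

1. Set $K=\lceil C_0n\rceil$, $M=\big\lfloor\frac1K\sum_i\min\{R_i,K\}\big\rfloor$ and $H=\lceil C_0N/(K\max\{1,M\})\rceil$.
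2. If $M=0$, node 1 runs the base method alone for $K$ iterations with batch size $H$, and the protocol ends.
3. Otherwise, form a list in which node $i$ fills $\min\{R_i,K\}$ consecutive positions, and keep the first $MK$ positions. For $j=1,\dots,K$, cohort $j$ consists of the nodes at positions congruent to $j$ modulo $K$.
4. In iteration $j$, each node of cohort $j$ spends $H$ slots querying the current query point of the base method, then broadcasts its average response. All nodes average these $M$ vectors and perform the update.

### B. Performance Analysis

**Theorem V.1.** For $n\ge1$, Algorithm 1 has expected error at most $\epsilon$ and uses at most $2C_0n+6C_0^2N/\Lambda$ slots. In every run, node $i$ transmits at most $R_i$ times, sending one vector each time.

## VI. Conclusion

We determined the speedup available to distributed stochastic optimization under per-node transmission budgets. Up to constants, a node contributes the fraction of the required sequential steps in which it can afford to transmit. A fixed rotation attains this value, and data-dependent scheduling cannot improve it in the worst case. The same argument gives the minimax rate for intermittent communication up to constants. Low-dimensional problems and smooth sample losses remain open under transmission budgets.

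## Appendix

### A. Proof of Theorems III.1 and III.2

The upper bound is Theorem V.1. For the lower bounds, suppose that $\epsilon$ is attainable in $T$ slots. Set
$$c_1=\frac1{4\cdot10^6},\qquad n_0=\frac8{c_1},\qquad k=\lfloor c_1n\rfloor,\qquad J=k-2,\qquad \eta=\frac1{4(mT+1)(2k)^{mT}}.$$
Then $k\ge8$ and $J\ge c_1n/2$.

*Scaling.* For $\alpha,\lambda>0$, replace $F(x)$, $O_j(x;\xi)$ and $\ell(x)$ by $\alpha F(x/\lambda)$, $(\alpha/\lambda)O_j(x/\lambda;\xi)$ and $\ell(x/\lambda)$. This preserves Definition IV.2. We take $\sigma_0=\sigma\lambda/\alpha$, so that the scaled oracle satisfies (1).

For (C1) and (C2), use Lemma IV.4 with $\alpha=4\epsilon/k$ and $\lambda=D/(12k^{3/2})$. The scaled objective has a minimizer of norm at most $D$. Its smoothness constant is at most $(72k)^2\epsilon/D^2$, which is at most $L$ in (C1). Its Lipschitz constant is at most $96\epsilon\sqrt k/D$, which is at most $G$ in (C2). Moreover,
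$$\sigma_0^2=\frac N{2304k}\ge\frac N{100n}.$$

For (C3), use Lemma IV.5 with $\lambda=3\cdot10^4\epsilon/L$ and $\alpha=10\epsilon\lambda$. The scaled objective is $L$-smooth, its initial gap is at most $3.6\cdot10^6k\epsilon^2/L\le\Delta$, and $\sigma_0^2=N/(100n)$.

In each case we obtain a random instance of the class on which every point of level below $k$ has error at least $4\epsilon$. Its batch parameter $b=\lceil c_0\sigma_0^2\rceil$ satisfies
$$Jb\ge c_2N,\qquad c_2:=c_0c_1/200. \tag{4}$$

*The output has large rank.* Take a protocol that attains $\epsilon$ in this dimension. Probabilities below include the draw of the secrets. Markov's inequality gives $\Pr[\ell(\hat x)<k]\le1/4$. The conclusion of Theorem IV.3 fails with probability at most $1/4$. Hence
$$\Pr[r(\star)\ge J+2]\ge1/2. \tag{5}$$
In particular, Lemma IV.1 gives $T\ge J\ge c_1n/2$.

*Per-node budgets.* Let $X=1+\sum_i\min\{1,S_i/J\}$. By concavity,
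$$\mathbb EX\le1+\sum_i\min\{1,R_i/J\}\le2\Lambda/c_1.$$
Thus $X\le8\Lambda/c_1$ with probability at least $3/4$. This event intersects the event in (5). On the intersection, Lemma IV.1 and (4) give $T\ge c_1c_2N/(8\Lambda)$. This proves Theorem III.1.

*Round budget.* If $R\le c_1n/16$, then $\mathbb ES_\circ\le J/8$, so $S_\circ\le J/2$ with probability at least $3/4$. Intersecting with (5) gives $T\ge Jb/2\ge c_2N/2$. This proves Theorem III.2. ∎

### B. Construction of the Chains

The gradient can depend on a secret in two ways: directly, within the secret's own subspace, and through the coefficients of directions that are already known. The next lemma masks both.

**Lemma A.1.** Let $w\ge k^2$, and let $u$ be uniform on $\{\pm w^{-1/2}\}^w$. Consider a vector field
$$W_u(x)=e(x)+\sum_{i\in I}a_i(x,u)\,\psi_i(x)+U\beta(x,u), \tag{6}$$
where $|I|\le k$, the matrix $U$ has $w$ orthonormal columns, and $e,\psi_i,U$ do not depend on $u$. Assume $|a_i|\le23$, $\|\psi_i\|\le4$ and $\|\beta\|\le92$. With $s=\sigma_0/\sqrt{17}$ and a standard Gaussian seed $\xi=(\xi',\xi'')$, define
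$$O(x;\xi)=W_u(x)+\frac s{\sqrt k}\sum_{i\in I}\xi'_i\,\psi_i(x)+\frac s{\sqrt w}\,U\xi''. \tag{7}$$
Then $O(x;\xi)$ has mean $W_u(x)$ and variance at most $\sigma_0^2$. Moreover, if a procedure accesses $u$ only through at most $c_0\sigma_0^2$ adaptive calls to $O$ and outputs $y\in\mathbb R^w$, then
$$\Pr\big[|\langle u,y\rangle|>\|y\|/8\big]\le2e^{-w/512}.$$

*Proof.* The noise is centered, with second moment at most $16s^2+s^2=\sigma_0^2$. Put
$$\mu(x,u)=\frac1s\big(\sqrt k\,(a_i(x,u))_{i\in I},\ \sqrt w\,\beta(x,u)\big),\qquad Z=(Z',Z'')=\xi+\mu(x,u).$$
Then
$$O(x;\xi)=e(x)+\frac s{\sqrt k}\sum_{i\in I}Z_i'\psi_i(x)+\frac s{\sqrt w}UZ'',$$
which is a function of $x$ and $Z$ alone. We may therefore let the procedure observe $Z$ itself. We may also assume that it makes exactly $\lfloor c_0\sigma_0^2\rfloor$ calls. Note that
$$\|\mu(x,u)\|^2\le\frac{23^2k^2+92^2w}{s^2}\le\frac{153000\,w}{\sigma_0^2}. \tag{8}$$

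Let $P$ be the joint law of $u$, the procedure's own randomness and the observations $Z_1,Z_2,\dots$. Let $Q$ be the law under which the observations are instead standard Gaussian vectors, independent of each other and of everything else. Write $\mu_t$ for the value of $\mu$ at call $t$. It is determined by $u$, the procedure's randomness and $Z_1,\dots,Z_{t-1}$. Hence
$$\frac{dP}{dQ}=\prod_t\exp\big(\langle\mu_t,Z_t\rangle-\|\mu_t\|^2/2\big).$$
Under $Q$, the square of factor $t$ has conditional mean $e^{\|\mu_t\|^2}$ given those variables. Applying (8) to the factors from last to first gives
$$\mathbb E_Q(dP/dQ)^2\le e^{153000c_0w}\le e^{w/256}.$$

Under $Q$, the output $y$ is independent of $u$. By Hoeffding's inequality, the event in the lemma then has probability at most $2e^{-w/128}$. By Cauchy–Schwarz, its probability under $P$ is at most $(2e^{-w/128}e^{w/256})^{1/2}\le2e^{-w/512}$. ∎

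Both constructions use $\nu(y):=\sqrt{1+\|y\|^2}$. This function is convex, $1$-Lipschitz and $1$-smooth, and $\|y\|\le\nu(y)\le1+\|y\|$. Points consist of $k$ blocks, $x=(x^{(1)},\dots,x^{(k)})$, and $E_j$ denotes the embedding of block $j$. All the oracles $O_j$ draw their Gaussian coordinates from a common seed space $\mathbb R^{k+w}$.

**Proof of Lemma IV.4.**

*Step 1: A smoothed maximum.* Let
$$\operatorname{smax}(z)=\max_q\Big\{\langle q,z\rangle-\tfrac12\|q\|^2\Big\},$$
where $q$ ranges over the probability simplex. This function is convex and nondecreasing, and
$$\max_iz_i-\tfrac12\le\operatorname{smax}(z)\le\max_iz_i. \tag{9}$$
Its gradient is the maximizer $q(z)$. This is the Euclidean projection of $z$ onto the simplex, so it is $1$-Lipschitz in $z$.

The projection has the form $q_i=(z_i-\tau)_+$ for some $\tau$. Since every $q_i\le1$, we have $\tau\ge\max_iz_i-1$. Thus a coordinate lying at least $1$ below the maximum has weight zero. Deleting such coordinates leaves the other weights unchanged.

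*Step 2: The objective.* Let $\rho=8k^{3/2}$, let $w\ge k^2$ be chosen in Step 5, and let each block have dimension $p=72\rho^2w^2$. The secret $\theta_j=(V_j,u_j)$ consists of a uniformly random $p\times w$ matrix with orthonormal columns and an independent uniform $u_j\in\{\pm w^{-1/2}\}^w$. Write $y_j=V_j^\top x^{(j)}$, and define
$$h_0(x)=2\nu(x)-3\rho,\qquad h_j(x)=\tfrac12\nu(y_j)-\langle u_j,y_j\rangle-3j\quad(1\le j\le k),$$
$$F_j=\operatorname{smax}(h_0,\dots,h_j),\qquad F=F_k.$$

Each $h_j$ is convex, so $F$ is convex. We have $\|\nabla h_0\|\le2$ and $\|\nabla h_j\|\le3/2$ for $j\ge1$. Since $\nabla F=\sum_iq_i\nabla h_i$, the function $F$ is $2$-Lipschitz.

The gradients of $h_1,\dots,h_k$ lie in different blocks. The Jacobian of $(h_0,\dots,h_k)$ therefore has norm at most $\sqrt{4+9/4}=5/2$. Every $\nabla h_i$ is $2$-Lipschitz. Varying first the gradients and then the weights shows that $\nabla F$ is Lipschitz with constant $2+(5/2)^2\le9$.

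Let $x^\circ$ be the point with blocks $8kV_ju_j$, so that $\|x^\circ\|=\rho$. Then $h_0(x^\circ)\le2-\rho\le-4k$, and for $j\ge1$,
$$h_j(x^\circ)\le\tfrac12(1+8k)-8k-3\le-4k.$$
By (9), $\inf F\le-4k$. Also $F(x)\ge2\|x\|-3\rho-\frac12$. So $F$ has a minimizer, and its norm is at most $3\rho/2=12k^{3/2}$.

*Step 3: Levels.* Call block $j$ *closed* at $x$ if $\langle u_j,y_j\rangle\le\|y_j\|/2$, and *small* if $\|y_j\|\le1$. Then
$$\text{closed}\ \Rightarrow\ h_j(x)\ge-3j,\qquad\text{small}\ \Rightarrow\ h_j(x)\le2-3j. \tag{10}$$
If $\|x\|\ge6\rho$, set $\ell(x)=1$. Otherwise let $\ell(x)$ be the least $j\le k-1$ such that some block $i\le j$ is closed and all blocks after $j$ are small. If there is no such $j$, set $\ell(x)=k$. We claim that
$$\nabla F(x)=\nabla F_{\ell(x)}(x),\qquad\text{and}\qquad F(x)\ge-3k\ \text{ if }\ell(x)<k. \tag{11}$$
There is nothing to prove when $\ell(x)=k$.

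If $\|x\|\ge6\rho$, then $h_0(x)\ge\frac32\|x\|$, while $h_j(x)\le\frac32\|x\|-\frac52$ for every $j\ge1$. Step 1 and (9) give (11).

If $\|x\|<6\rho$ and $\ell(x)=j<k$, take a closed block $i\le j$. For every $j'>j$, (10) gives
$$h_{j'}(x)\le2-3(i+1)\le h_i(x)-1.$$
By Step 1, $\nabla F(x)=\nabla F_j(x)$. By (9), $F(x)\ge-3i-\frac12\ge-3k$.

This proves (11). In particular, $F(x)-\min F\ge k$ whenever $\ell(x)<k$.

*Step 4: The oracles.* With $q=q(h_0(x),\dots,h_j(x))$,
$$\nabla F_j(x)=\sum_{i=0}^{j-1}q_i\nabla h_i(x)+E_jV_j\Big[q_j\big(\tfrac12\nabla\nu(y_j)-u_j\big)\Big].$$
For fixed $\theta_1,\dots,\theta_{j-1}$ and $V_j$, this has the form (6) with $u=u_j$, $e=0$, $a_i=q_i$, $\psi_i=\nabla h_i$ and $U=E_jV_j$. All the required bounds hold.

Let $O_j$ be the oracle (7) for this field. It is determined by $\theta_1,\dots,\theta_j$ and has variance at most $\sigma_0^2$. Condition (a) follows from (11).

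*Step 5: Condition (b).* Let $x$ be the output of a procedure as in (b). If $\ell(x)>j$, then $\|x\|<6\rho$, and either block $j$ is not closed or some later block is not small.

The procedure makes at most $\lceil c_0\sigma_0^2\rceil-1\le c_0\sigma_0^2$ calls. Condition on $\theta_1,\dots,\theta_{j-1}$ and $V_j$, and apply Lemma A.1 to $y=V_j^\top x^{(j)}$. Block $j$ fails to be closed with probability at most $2e^{-w/512}$.

For $i>j$, the matrix $V_i$ is independent of $x$. If block $i$ is not small, some column $\gamma$ of $V_i$ satisfies $|\langle\gamma,x^{(i)}\rangle|>w^{-1/2}$. Each column is uniform on the unit sphere of $\mathbb R^p$. The spherical cap bound [26, Lemma 2.2] states that $\Pr[|\langle\gamma,z\rangle|>t\|z\|]\le2e^{-pt^2/2}$ for fixed $z$. When $\|x\|<6\rho$, each column therefore contributes probability at most $2e^{-p/(72\rho^2w)}=2e^{-w}$.

Altogether,
$$\Pr[\ell(x)>j]\le2e^{-w/512}+2kwe^{-w}.$$
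This is at most $\eta$ for some $w=O(k^2+\log(1/\eta))$. ∎

**Proof of Lemma IV.5.** We use the function of [17],
$$f(z)=-\Psi(1)\Phi(z_1)+\sum_{i=2}^k\big[\Psi(-z_{i-1})\Phi(-z_i)-\Psi(z_{i-1})\Phi(z_i)\big].$$
Here $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$, and $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$, with $\Psi(t)=0$ otherwise. By [17] and [16, Lemma 2]:

- $f(0)-\inf f\le12k$, the gradient $\nabla f$ is $152$-Lipschitz, and $\|\nabla f\|_\infty\le23$.
- If $|z_k|<1$, some index $i$ has $|z_i|\le1$ and $|\partial_if(z)|>1$.

*Step 1: The objective.* Let the blocks have dimension $w\ge k^2$, and let $\theta_j=u_j$ be uniform on $\{\pm w^{-1/2}\}^w$. Define
$$z_j(x)=\frac{4\langle u_j,x^{(j)}\rangle}{\nu(x^{(j)})},\qquad F_j(x)=f\big(z_1(x),\dots,z_j(x),0,\dots,0\big)+\tfrac12\|x\|^2,\qquad F=F_k.$$
Clearly $F(0)-\inf F\le12k$. We have
$$\nabla z_j(x)=4E_j\nabla^2\nu(x^{(j)})\,u_j,\qquad \nabla^2\nu(y)=\frac I{\nu(y)}-\frac{yy^\top}{\nu(y)^3}.$$
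The derivative of $\nabla^2\nu$ in direction $h$ is
$$-\frac{\langle y,h\rangle I+hy^\top+yh^\top}{\nu(y)^3}+\frac{3\langle y,h\rangle yy^\top}{\nu(y)^5},$$
whose norm is at most $6\|h\|$. So $\|\nabla z_j\|\le4$, and $\nabla z_j$ is $24$-Lipschitz. The functions $z_j$ depend on separate blocks. Hence $\nabla F$ is Lipschitz with constant $1+4^2\cdot152+23\cdot24\le3000$.

*Step 2: Levels.* Let $\ell(x)$ be the least $j\le k-1$ such that $|z_i(x)|\le1/2$ for all $i\ge j$. If there is none, set $\ell(x)=k$.

Both $\Psi$ and $\Psi'$ vanish on $(-\infty,1/2]$. So the summands of $f$ with $i>\ell(x)$ have zero gradient at $z(x)$, and this remains true when the coordinates after $\ell(x)$ are set to zero. The other summands do not involve those coordinates. Thus $\nabla F(x)=\nabla F_{\ell(x)}(x)$.

Suppose $\ell(x)<k$, and take $i$ with $|z_i|\le1$ and $|\partial_if(z)|>1$. Write $y=x^{(i)}$, $\bar y=y/\nu(y)$ and $t=4\partial_if(z)/\nu(y)$. Block $i$ of $\nabla F(x)$ is
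$$\zeta=y+t\,(I-\bar y\bar y^\top)u_i,\qquad\text{where }|\langle u_i,\bar y\rangle|\le\tfrac14.$$

If $\|y\|\le1$, then $|t|\ge4/\sqrt2$, and so $\|\zeta\|\ge\frac34|t|-1>1$.

If $\|y\|>1$, then $\|\bar y\|>1/\sqrt2$. The component of $u_i$ orthogonal to $y$ then has norm at least $\sqrt{7/8}>0.9$, which gives $\|\zeta\|\ge0.9|t|$. Also $\|\zeta\|\ge1-|t|$, because $\|I-\bar y\bar y^\top\|\le1$. The larger of these two bounds is at least $2/5$.

*Step 3: The oracles.* Put $a_i=\partial_if(z_1,\dots,z_j,0,\dots,0)$. Then
$$\nabla F_j(x)=x+\sum_{i<j}a_i\nabla z_i(x)+E_j\big[4a_j\nabla^2\nu(x^{(j)})u_j\big].$$
For fixed $u_1,\dots,u_{j-1}$, this has the form (6) with $u=u_j$, and the required bounds hold. Let $O_j$ be the oracle (7). Condition (a) and the variance bound follow.

If $\ell(x)>j$, then $|\langle u_i,x^{(i)}\rangle|>\|x^{(i)}\|/8$ for some $i\ge j$. Let $x$ be the output of a procedure as in (b). For $i=j$, Lemma A.1 bounds the probability of this event by $2e^{-w/512}$. For $i>j$, the vector $u_i$ is independent of $x$, and Hoeffding's inequality gives the same bound. The total $2ke^{-w/512}$ is at most $\eta$ for some $w=O(k^2+\log(1/\eta))$. ∎

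### C. Deferred Proofs

**Proof of Lemma IV.1.** Some query has rank at least $J+1$. For $1\le j\le J+1$, let $t_j$ be the first slot containing a query of rank at least $j$.

Fix $j\le J$ and a query $(i,t_{j+1})$ of rank at least $j+1$. It has at least $b$ predecessors of rank at least $j$. These lie in the slots $I_j=\{t_j,\dots,t_{j+1}-1\}$, so $I_j$ is nonempty. Each of them belongs to node $i$ or to a node that transmits during $I_j$. If $m_j$ distinct nodes transmit during $I_j$, then
$$b\le|I_j|\,(1+m_j).$$

The $J$ intervals are disjoint, so $T\ge J$. Node $i$ transmits in at most $\min\{J,S_i\}$ of them, so $\sum_jm_j\le\sum_i\min\{J,S_i\}$. By Jensen's inequality,
$$T\ge\sum_{j=1}^J\frac b{1+m_j}\ge\frac{Jb}{1+\frac1J\sum_jm_j}\ge\frac{Jb}{1+\sum_i\min\{1,S_i/J\}}.$$
Finally, at least $J-S_\circ$ intervals have $m_j=0$, and each of these has length at least $b$. ∎

**Proof of Theorem IV.3.** We use two properties of ranks. First, $v'\prec v$ implies $r(v')\le r(v)$, because every predecessor of $v'$ is a predecessor of $v$. Second, fewer than $b$ predecessors of $v$ have rank at least $r(v)$.

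Call $(a,v,\chi)$ a *witness* if:

- $a$ is a schedule;
- $v$ is a query or $\star$, and its rank $j$ under $a$ is less than $k$;
- $\chi$ labels the predecessors of $v$ under $a$ with values in $\{1,\dots,j\}$, using the label $j$ fewer than $b$ times.

There are at most $2^{mT}(mT+1)k^{mT}$ witnesses. A witness *occurs* if $A=a$, $\ell(x_{v'})=\chi(v')$ for all $v'\prec v$, and $\ell(x_v)>j$.

Suppose the conclusion of the theorem fails. Choose a $\prec$-minimal $v$ with $\ell(x_v)>r(v)=:j$. Then $j<k$. Every predecessor satisfies $\ell(x_{v'})\le r(v')\le j$, and fewer than $b$ of them have level $j$. So some witness occurs. It remains to show that each fixed witness occurs with probability at most $\eta$.

Fix $(a,v,\chi)$, and let $\prec$ now denote the order given by $a$. Process the predecessors $v'$ of $v$ in order of their slots, setting
$$\tilde x_{v'}=\phi_{v'}\big(a,\omega,(\tilde g_{v''})_{v''\prec v'}\big),\qquad \tilde g_{v'}=O_{\chi(v')}(\tilde x_{v'};\xi_{v'}).$$
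Then compute $\tilde x_v$ from $\phi_v$ in the same way. By transitivity, all the inputs are available when needed.

In this replay, $a$ and $\chi$ are constants. A response with label below $j$ can be computed from its query point, its seed and $\theta_1,\dots,\theta_{j-1}$. The remaining responses are fewer than $b$ calls to $O_j$ with fresh seeds. The replay is therefore a procedure of the kind in Definition IV.2(b), and $\Pr[\ell(\tilde x_v)>j]\le\eta$.

If the witness occurs, the real run has schedule $a$, and its oracle answers each $v'\prec v$ with $O_{\chi(v')}$. By (3) and induction over the slots, the real run then agrees with the replay, so $\ell(\tilde x_v)=\ell(x_v)>j$. Thus the witness occurs with probability at most $\eta$. A union bound finishes the proof. ∎

**Proof of Theorem V.1.** Each node fills at most $K$ consecutive positions, and these have distinct residues modulo $K$. So each cohort has $M$ distinct nodes, and node $i$ belongs to at most $R_i$ cohorts. The batch size $B=H\max\{1,M\}$ satisfies (2), which gives the error bound.

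We have $K\le2C_0n$, and $\max\{1,\lfloor x\rfloor\}\ge(1+x)/3$ for all $x\ge0$. Therefore
$$\max\{1,M\}\ge\frac13\Big(1+\sum_i\min\{1,R_i/K\}\Big)\ge\frac\Lambda{6C_0}.$$
The number of slots is
$$KH\le K+\frac{C_0N}{\max\{1,M\}}\le2C_0n+\frac{6C_0^2N}\Lambda.\qquad∎$$

**Proof of Corollary III.3.** In (C1), the five inequalities
$$n\le T,\qquad N\le mT,\qquad N\le T,\qquad Nn\le mRT,\qquad n\le R$$
say, respectively, that $\epsilon$ is at least
$$\frac{LD^2}{T^2},\qquad\frac{\sigma D}{\sqrt{mT}},\qquad\frac{\sigma D}{\sqrt T},\qquad\Big(\frac{L\sigma^4D^6}{m^2R^2T^2}\Big)^{1/5},\qquad\frac{LD^2}{R^2}. \tag{12}$$
A constant factor in any inequality changes its threshold by a constant factor.

*Lower bounds.* Let $\epsilon$ be attainable. If $n<n_0$, then $\epsilon=\Omega(LD^2)$. Otherwise, Theorem III.1 with infinite budgets gives $n=O(T)$ and $N=O(mT)$.

Under per-node budgets, $\Lambda\le2\max\{1,mR/n\}$, so Theorem III.1 also gives $N=O(T)$ or $Nn=O(mRT)$. Under a round budget, Theorem III.2 gives $N=O(T)$ or $n=O(R)$. In both cases, (12) yields the claim.

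*Upper bounds.* The output $0$ has error at most $LD^2/2$, so we may assume $n\ge1$. Under per-node budgets, $\Lambda\ge\max\{1,\min\{m,mR/n\}\}$, and hence
$$n+\frac N\Lambda\le n+\frac Nm+\min\Big\{N,\frac{Nn}{mR}\Big\}.$$
By (12) and Theorem V.1, Algorithm 1 fits in $T$ slots once $\epsilon$ is a large enough constant multiple of the stated sum.

Under a round budget, run accelerated SGD either on one node with $(K,B)=(T,1)$, or on all nodes with $(K,B)=(R,m\lfloor T/R\rfloor)$. The respective errors are
$$O\Big(\frac{LD^2}{T^2}+\frac{\sigma D}{\sqrt T}\Big)\qquad\text{and}\qquad O\Big(\frac{LD^2}{R^2}+\frac{\sigma D}{\sqrt{mT}}\Big).$$
The smaller of the two gives the claim. ∎
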